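# A short proof of finite convergence for tangent relaxations of Gaussian chance constrained 0–1 programs with a Gumbel–Hougaard copula

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider 0–1 quadratic programs with a joint chance constraint at level $p\in[1/2,1)$. The constraint rows are nondegenerate normal vectors, and their dependence is given by a fixed Gumbel–Hougaard copula. Cheng, Houda and Lisser showed that a piecewise tangent relaxation gives lower bounds which converge to the optimal value when the tangent points are uniform and $x=0$ is infeasible. We give a short, self-contained proof based on the pigeonhole principle. It needs no assumption on $x=0$, and it shows that the relaxation is eventually exact whenever the tangent points become dense in $(0,1]$.

**Keywords** Stochastic programming · Joint probabilistic constraints · 0–1 quadratic program · Copulas · Piecewise tangent approximation

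## 1 Introduction

The subject of this note is the *chance constrained 0–1 quadratic program* (QCC)

$$\min\ x^TQx+c^Tx\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad Ax=b,\quad x\in\{0,1\}^n. \tag{1}$$

Only the $K\times n$ matrix $T$ is random. Its rows are nondegenerate normal vectors linked by a Gumbel–Hougaard copula, and $1/2\le p<1$. For background on chance constraints, see [9].

Piecewise tangent relaxations were used by Cheng and Lisser [2] for independent rows, and by Cheng, Houda and Lisser [1] for (QCC). Theorem 1 of [1] states that the relaxation gives a lower bound, and that this bound converges to the optimal value if the tangent points are uniform and $x=0$ is infeasible. The proof, written out in [1, Lemma 3] for a companion model, first establishes an equivalent deterministic program. It then bounds the auxiliary variables away from zero to control a derivative, and finally invokes Thakur's error analysis for convex separable programs [10]. We know of no other proof of this theorem. In related continuous models, Madani and Lisser [7] prove the lower bound for the same tangents, and Xia and Liu [11] argue asymptotic tightness from the closeness of feasible sets.

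Our proof attaches to each nonzero binary $x$ one vector $s$ of positive weights with sum one. If $x$ is feasible, $s$ shows that the relaxation accepts it. If $x$ is infeasible, the same $s$ shows that the relaxation eventually rejects it. No equivalent program, derivative bound or error analysis is needed, and the tangents only have to converge at the $K$ points $s_k$.

The weights themselves appear, for feasible $x$, in the proof of [1, Lemma 1]. Our contribution is to use them to exclude infeasible $x$. The convexity argument in Lemma 1 below is that of [1, Lemma 2], and the linearization in Lemma 2 is classical [4, 5]. Excluding finitely many integer points by tangents is a familiar principle of outer approximation [3, 6].

Section 2 sets out the dependence model and the tangents. Section 3 states the relaxation and proves the theorem. Section 4 adds two remarks which the proof does not use. The indices $k$, $i$ and $l$ run from $1$ to $K$, $n$ and $N$ respectively, and an infeasible problem has value $+\infty$.

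## 2 Copula and tangent formulations

### 2.1 Row dependence

The following assumptions, which are those of [1], hold throughout. We have $1/2\le p<1$, and the $k$th row $T_k^T$ of $T$ is normal with mean $\mu_k$ and positive definite covariance $\Sigma_k$. For binary $x\neq0$, set

$$\xi_k(x)=\frac{T_k^Tx-\mu_k^Tx}{\|\Sigma_k^{1/2}x\|},\qquad g_k(x)=\frac{d_k-\mu_k^Tx}{\|\Sigma_k^{1/2}x\|}.$$

The standard normal variables $\xi_1(x),\dots,\xi_K(x)$ are assumed to have the Gumbel–Hougaard copula [8], with a parameter $\theta\ge1$ that does not depend on $x$. Let $\Phi$ be the standard normal distribution function. As $Tx\le d$ means $\xi_k(x)\le g_k(x)$ for all $k$, the assumption gives

$$\Pr\{Tx\le d\}=\exp\Big\{-\Big[\sum_k\big(-\ln\Phi(g_k(x))\big)^\theta\Big]^{1/\theta}\Big\}. \tag{2}$$

### 2.2 Piecewise tangent approximation

Define $H(z)=\Phi^{-1}\big(p^{z^{1/\theta}}\big)$ on $(0,1]$. Choose points $t_1,\dots,t_N\in(0,1]$, which may depend on $N$. Let $\alpha_l+\beta_lz$ be the tangent to $H$ at $t_l$, and put

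$$H_N(z)=\max\{0,\ \alpha_1+\beta_1z,\ \dots,\ \alpha_N+\beta_Nz\},\qquad z\in[0,1]. \tag{3}$$

We say that the points *become dense* if the distance from each $s\in(0,1]$ to $\{t_1,\dots,t_N\}$ tends to $0$ as $N\to\infty$. Uniformly spaced points have this property, and so, almost surely, do independent uniform random points.

**Lemma 1** *The function $H_N$ is nonincreasing, and $H_N\le H$ on $(0,1]$. If the tangent points become dense, then $H_N(s)\to H(s)$ for every $s\in(0,1]$.*

*Proof* The function $z\mapsto\exp(z^{1/\theta}\ln p)$ is convex and decreasing. Its values lie in $[1/2,1)$, where $\Phi^{-1}$ is nonnegative, increasing and convex. So $H$ is nonnegative, decreasing and convex, which gives the first two claims. If $t$ is the tangent point nearest to $s$, then $H(s)\ge H_N(s)\ge H(t)+H'(t)(s-t)$. The right side tends to $H(s)$ as $t\to s$, since $H$ is continuously differentiable. □

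## 3 Mixed integer SOCP relaxation

Let $\Delta=\{z\in\mathbb R^K: z\ge0,\ \sum_kz_k=1\}$. The relaxation (18–25) of [1] is the following second order cone program (SOCP) with binary $x$ and continuous variables $z_k$, $z_{ki}$, $\tilde z_{ki}$, $\tilde F_k$:

$$\begin{align}
\min\quad & x^TQx+c^Tx \tag{4}\\
\text{subject to}\quad & \mu_k^Tx+\|\Sigma_k^{1/2}\tilde z_k\|\le d_k\quad\forall k \tag{5}\\
& \tilde z_{ki}\ge\alpha_lx_i+\beta_lz_{ki}\quad\forall i,k,l \tag{6}\\
& \textstyle\sum_kz_{ki}=x_i\quad\forall i,\qquad z_{ki}\ge0\quad\forall i,k \tag{7}\\
& \tilde F_k-(1-x_i)M^+\le\tilde z_{ki}\le M^+x_i\quad\forall i,k \tag{8}\\
& 0\le\tilde z_{ki}\le\tilde F_k\quad\forall i,k \tag{9}\\
& \alpha_l+\beta_lz_k\le\tilde F_k\quad\forall k,l \tag{10}\\
& z\in\Delta,\quad Ax=b,\quad x\in\{0,1\}^n. \tag{11}
\end{align}$$

Here $\tilde z_k=(\tilde z_{k1},\dots,\tilde z_{kn})^T$, and $M^+$ is an upper bound on $[0,1]$ for the $N$ tangents. Since $M^+\ge H(t_1)\ge0$, it also bounds $H_N$. We first eliminate the linearization variables.

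**Lemma 2** *A binary $x$ with $Ax=b$ extends to a feasible point of* (4–11) *if and only if some $z\in\Delta$ satisfies*

$$\mu_k^Tx+H_N(z_k)\,\|\Sigma_k^{1/2}x\|\le d_k\quad\forall k. \tag{12}$$

*Proof* At a feasible point, (8) and (9) force $\tilde z_k=\tilde F_kx$, while (9) and (10) give $\tilde F_k\ge H_N(z_k)\ge0$. Thus (5) implies (12).

Conversely, given (12), take $\tilde F_k=H_N(z_k)$, $\tilde z_k=\tilde F_kx$ and $z_{ki}=z_kx_i$. Then (5) is (12), (10) holds by (3), and (6) is (10) multiplied by $x_i$. Constraint (7) follows from $z\in\Delta$, and (8–9) follow from $0\le\tilde F_k\le M^+$. □

**Theorem 1** *Under the assumptions of Sect. 2.1, let $\phi^*$ and $\phi_N$ be the optimal values of* (QCC) *and* (4–11). *Then $\phi_N\le\phi^*$ for every choice of tangent points. If the points become dense, in particular if they are uniformly spaced, then for all sufficiently large $N$ the two problems have the same feasible vectors $x$, and so $\phi_N=\phi^*$.*

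*Proof* The objectives are the same, so we fix a binary $x$ with $Ax=b$ and compare the chance constraint with (12). For $x=0$, both say $d\ge0$. For $x\ne0$, write $g_k=g_k(x)$, so that (12) reads $H_N(z_k)\le g_k$ for all $k$. Put

$$q=\Pr\{Tx\le d\},\qquad s_k=\Big(\frac{\ln\Phi(g_k)}{\ln q}\Big)^\theta.$$

By (2), we have $0<q<1$, and the $s_k$ are positive with sum one. Moreover,

$$g_k=\Phi^{-1}\big(q^{s_k^{1/\theta}}\big),\qquad\text{whereas}\qquad H(s_k)=\Phi^{-1}\big(p^{s_k^{1/\theta}}\big).$$

If $q\ge p$, then $g_k\ge H(s_k)\ge H_N(s_k)$ for all $k$, so $z=s$ satisfies (12). This proves $\phi_N\le\phi^*$.

If $q<p$, then $g_k<H(s_k)$ for all $k$. When the points become dense, Lemma 1 gives $g_k<H_N(s_k)$ for all $k$ once $N$ is large. Every $z\in\Delta$ has the same sum as $s$, so $z_k\le s_k$ for some $k$. For that $k$,

$$H_N(z_k)\ge H_N(s_k)>g_k,$$

and (12) fails. There are finitely many binary $x$, so for large $N$ all the infeasible ones are excluded. □

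Theorem 1 contains [1, Theorem 1], without the hypothesis that $x=0$ is infeasible and with eventual equality in place of convergence. As in [1], it concerns the mixed integer model, not the semidefinite relaxation derived from it.

## 4 Complements

*Remark 1 (The uniform grid)* For $t_l=l/N$, the threshold for $N$ can be made explicit. Let $x\ne0$ and $z\in\Delta$ satisfy (12), and let $u_k\le z_k+1/N$ be the smallest tangent point with $u_k\ge z_k$. Then

$$g_k(x)\ge H_N(z_k)\ge H_N(u_k)=H(u_k).$$

Since $\sum_ku_k\le1+K/N$, formula (2) yields

$$\Pr\{Tx\le d\}\ge p^{(1+K/N)^{1/\theta}}.$$

Let $\bar q$ be the largest value of $\Pr\{Tx\le d\}$ below $p$ among nonzero binary $x$ with $Ax=b$. The relaxation is then exact as soon as

$$N>\frac{K}{(\ln\bar q/\ln p)^\theta-1}.$$

If there is no such value, it is exact for every $N$.

*Remark 2 (The linear model)* The same proof covers [1, Lemma 3], which concerns the mixed integer linear model (9–17) of that paper. For binary $x$, the linearization constraints of that model force $X=xx^T$ and $Z^k=\hat F^kxx^T$. As in Lemma 2, its remaining constraints reduce to $d\ge0$ for $x=0$, and otherwise to

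$$g_k(x)\ge0,\qquad G_N(z_k)\le g_k(x)^2\quad\forall k$$

for some $z\in\Delta$, where $G_N$ is built from the tangents of $H^2$ as in (3). The function $H^2$ is again nonnegative, decreasing, convex and continuously differentiable, so Lemma 1 holds for $G_N$ and $H^2$. If some $g_k(x)<0$, then $q<1/2\le p$ and both problems reject $x$. Otherwise the proof of Theorem 1 applies after squaring the comparisons between $g_k$ and $H(s_k)$.
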